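\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\pack}{N^{\mathrm{pack}}}
\newcommand{\Nsplit}{N_{\mathrm{split}}}
\newcommand{\Nmin}{N_{\mathrm{min}}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}

\title{A short proof of the zooming bound for\\ reinforcement learning in metric spaces}
\author{Claude}
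\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cao and
Krishnamurthy (2020) that the regret of Adaptive Q-learning scales with the
zooming dimension. The proof uses no clipping. We bound the total gap of the
chosen actions by the square roots of the play counts, and then absorb all
balls away from the near-optimal set into half of the total gap. The argument
also repairs a step in the original proof and improves the dependence on the
horizon.
\end{abstract}

\section{Introduction}

When the optimal action-value function of an MDP is Lipschitz, an agent can
learn by grouping nearby state-action pairs into balls and refining the balls
that it uses often. One hopes to pay only for the balls that contain good
actions. \citet{ck} made this precise for a buffered version of the algorithm
of \citet{sby19}. Their regret bound involves the packing numbers of the
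near-optimal sets, in place of those of the whole space.

The difficulty is that a bad action can look good for a long time, because the
states that follow it are overvalued. Cao and Krishnamurthy handle this with
the clipping method of \citet{sj}. Each bonus is compared with the current
gap, small bonuses are traded for error at the next stage, and the clipped
terms are carried through a recursion for the values of the executed policies.

\paragraph{Our contribution.}
We show that bonuses and gaps need only be compared once, after the recursion
has been solved. Let $G$ be the sum of the gaps of all chosen actions, let
$m(B)$ be the number of plays of the ball $B$, and let $b/\sqrt t$ be the
bonus at the $t$-th update. The usual Q-learning recursion gives
\begin{equation}\label{eq:intro}
G\le O(b)\sum_B\sqrt{m(B)}.
\end{equation}
Each new ball is activated only after many actions have been taken near it. If
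all of these actions have large gaps, then the ball's term in
\eqref{eq:intro} is at most a quarter of the sum of those gaps. Each action is
counted for at most two balls, so such terms total at most $G/2$ and move to
the left side. Counting the remaining balls gives the theorem.

This removes the clipped upper bound, the clipped recursion, and the values of
the executed policies from the analysis. The original proof also imports four
lemmas from earlier papers on Q-learning. Here everything is proved from the
Azuma--Hoeffding inequality and elementary estimates.

\paragraph{Two points about the original statement.}
First, the theorem is stated with $\tilde O(\cdot)$, and its proof arrives at
a single square root of a logarithm. The last lemma of that proof uses
$\clip[c\mu\mid\nu]\le c\,\clip[\mu\mid\nu]$ for some $c\ge H^{3/2}$, where
$\clip[\mu\mid\nu]=\mu\mathbf 1\{\mu\ge\nu\}$. This fails when
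$\mu<\nu\le c\mu$. We prove the stated bound, with the stated near-optimal
sets and powers of $H$, where $\tilde O(\cdot)$ hides a polylogarithmic factor
whose degree and constant depend on the doubling constant.
Proposition~\ref{prop:lower} shows that the bound is false with any universal
degree.

Second, the original analysis takes the centers of balls of equal radius to be
separated. With buffering, this depends on how the nets are chosen. We make it
part of the splitting rule and show in Section~\ref{sec:alg} that it can
always be arranged.

\section{Preliminaries}

An episodic MDP has states $\Scal$, actions $\Acal$, horizon $H$, and rewards
$r_h(x,a)\in[0,1]$. Its optimal values lie in $[0,H]$ and satisfy
\[
Q_h^\star(x,a)=r_h(x,a)+\mathbb E[V_{h+1}^\star(x')\mid x,a],\qquad
V_h^\star(x)=\sup_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0.
\]
There are $K$ episodes, with initial states $x_1^k$ chosen by an adversary. A
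\emph{step} is a pair $(h,k)\in[H]\times[K]$. At this step the agent is in
state $x_h^k$, takes action $a_h^k$, earns $r_h^k$, and moves to $x_{h+1}^k$.
We write $y_h^k=(x_h^k,a_h^k)$. The regret is
\[
\reg(K)=\sum_{k=1}^K\Big(V_1^\star(x_1^k)-\sum_{h=1}^Hr_h^k\Big).
\]

\subsection{Metric spaces}

Balls are open, and a ball $B$ is specified by its center and its radius
$r(B)$. An \emph{$r$-packing} of a set $Y$ is a subset whose points are at
mutual distance at least $r$, and $\pack_r(Y)$ is the largest size of one. An
\emph{$r$-net} is a maximal $r$-packing, so the balls of radius $r$ around its
points cover $Y$.

The \emph{doubling constant} $\Lambda_0$ is the least number such that, for
all $r$, every ball of radius $r$ is covered by $\Lambda_0$ sets of diameter
at most $r/2$. An $r/2$-packing of such a ball has at most $\Lambda_0$ points,
since any finite part of it lies in a ball of radius strictly less than $r$.
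Applying this around the points of an $r$-net gives, for every set $Y$,
\begin{equation}\label{eq:doubling}
\pack_{r/2}(Y)\le\Lambda_0\,\pack_r(Y).
\end{equation}

\subsection{Main Assumptions}

We work in the setting of \citet{ck}.

\begin{assum}
The space $\Scal\times\Acal$ carries a metric $\Dcal$ with diameter
$d_{\max}<\infty$ and doubling constant $\Lambda_0\le\Lambda$.
\end{assum}

\begin{assum}\label{as:lip}
For all $h$, all states $x,x'$, and all actions $a,a'$,
\begin{align}
|Q_h^\star(x,a)-Q_h^\star(x',a')|&\le L\,\Dcal((x,a),(x',a')),\label{eq:qlip}\\
|V_h^\star(x)-V_h^\star(x')|&\le L\,\Dcal((x,a),(x',a')).\label{eq:vlip}
\end{align}
\end{assum}

\subsection{Related work}

The zooming dimension comes from Lipschitz bandits \citep{ksu,slivkins}. The
learning rate and the proof of optimism are due to \citet{jin}, and were
adapted to balls by \citet{sby19}. From \citet{ck} we take the algorithm, the
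bound on its counters, the idea of amortizing skipped updates, and the final
packing argument. We reprove what we use. The later zooming analyses of
\citet{sby23} and \citet{jxy} also go through clipping.

Moving half of the regret to the left side is the self-bounding technique,
known from bandits \citep{zs} and tabular MDPs \citep{jl}. Three tabular
analyses are particularly close to ours. \citet{dann} use the expression of
regret as a sum of gaps to remove a factor of $H$ from the clipping threshold.
\citet{yyd} bound the gaps of Q-learning by its estimation errors, which they
control with weighted recursions. \citet{zzx} solve an inequality between
$\gap\cdot n$ and $\sqrt n$ for each state-action pair, and combine the
results by weighted recursions and an induction over stages. What we add is
that the single inequality \eqref{eq:intro} suffices for the zooming bound,
once each ball is charged to the plays that activated it.

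\section{Main Results}

\begin{definition}[Gap and near-optimal set]
Let $\gap_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$, and for $r>0$ let
\[
\Pcal_{h,r}=\Big\{y\in\Scal\times\Acal:\ \gap_h(y)\le
\Big(\frac{2(H+1)}{d_{\max}}+2L\Big)r\Big\}.
\]
\end{definition}

\begin{definition}[Zooming dimension]
For $c>0$, let $z_c$ be the infimum of the $d>0$ such that
$\pack_r(\Pcal_{h,r})\le cr^{-d}$ for all $h$ and all $r\in(0,d_{\max}]$.
\end{definition}

Fix $\delta\in(0,1)$ and put
\[
\iota=\log(4HK/\delta),\qquad M=(H+1)\Lambda+1,\qquad
b=2\sqrt{H^3\iota}+4Ld_{\max}\sqrt M.
\]
Let $\kappa$ be the least power of two that is at least
$5000(\sqrt\iota+Ld_{\max}\sqrt\Lambda)$. It appears only in the analysis.

\begin{theorem}\label{thm:main}
For any initial states, with probability at least $1-\delta$, Adaptive
Q-learning satisfies
\[
\reg(K)\le4000\,b\inf_{r_0\in(0,d_{\max}]}\sum_{h=1}^H
\Bigg(\sum_{\substack{r=d_{\max}2^{-i}\ge r_0\\ i\ge0}}
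Z_{h,r}\frac{d_{\max}\sqrt{H\Lambda}}{r}+\frac{Kr_0}{d_{\max}\sqrt H}\Bigg)
+\sqrt{H^3K\log(2/\delta)}
\]
for both of the choices
\[
\text{(i)}\quad Z_{h,r}=\pack_r(\Pcal_{h,\kappa r}),\qquad\qquad
\text{(ii)}\quad Z_{h,r}=2\kappa^{1+\log_2\Lambda}\,\pack_r(\Pcal_{h,r}).
\]
\end{theorem}

As in the original, regard $Ld_{\max}$ as a constant. Then
$b=\tilde O(H^{3/2}+\sqrt{H\Lambda})$, and $\kappa$ depends on $H,K,\delta$
only through $\iota$. So part (ii) gives the main theorem of \citet{ck}:
\begin{align}
\reg(K)\le{}&\tilde O\Bigg((H^{3/2}+\sqrt{H\Lambda})\inf_{r_0}\sum_{h=1}^H
\Bigg(\sum_{r=d_{\max}2^{-i}\ge r_0}\pack_r(\Pcal_{h,r})
\frac{d_{\max}\sqrt{H\Lambda}}{r}+\frac{Kr_0}{d_{\max}}\Bigg)\Bigg)\notag\\
&+\tilde O\Big(H^2+\sqrt{H^3K\log(1/\delta)}\Big).\label{eq:original}
\end{align}
The sum over $h$ covers both terms, as it does in their proof and their first
corollary.

If $K\ge H$, take $r_0=d_{\max}(H/K)^{1/(z_c+2)}$ in part (ii). If $K<H$, use
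$\reg(K)\le H^2$. This gives the following rate.

\begin{corollary}\label{cor:dim}
For fixed $c,\Lambda,L,d_{\max}$, with probability at least $1-\delta$,
$\reg(K)\le\tilde O\big(H^{2+\frac1{z_c+2}}K^{\frac{z_c+1}{z_c+2}}\big)$.
\end{corollary}

The next statement explains the logarithmic factor. It plays no part in the
proof of the theorem.

\begin{proposition}\label{prop:lower}
Fix an integer $d\ge1$ and $\delta=1/2$. For all large $K$ there is an
instance with $H=L=d_{\max}=1$ and $\Lambda=\Lambda_0=2^d+1$ on which the
regret is always $\Omega_d((\log K)^{1+d/2})$ times the right side of
\eqref{eq:original}, taken without its hidden factors.
\end{proposition}

We make three remarks.
\begin{itemize}
\item Part (ii) hides the power $1+\frac12\log_2\Lambda$ of $\iota$. By
Proposition~\ref{prop:lower}, the power $1+\frac12\log_2(\Lambda-1)$ can be
necessary.
\item Part (i) has universal constants and only the factor $\sqrt\iota$ in
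front. In exchange, the near-optimal set is widened by the factor $\kappa$.
Correcting the clipping step in the original proof would widen it by a factor
of at least $H^{3/2}$.
\item The exponent of $H$ in Corollary~\ref{cor:dim} improves on the original
$\frac52+\frac1{2z_c+4}$. For $H=1$ the corollary gives the contextual bandit
rate of \citet{slivkins}.
\end{itemize}

\section{Algorithm}\label{sec:alg}

We restate the algorithm of \citet{ck}. Each stage has its own balls, and each
ball is either \emph{active} or \emph{buffering}. The \emph{initial} balls are
active, have radius $d_{\max}/H$, and are centered on a $d_{\max}/H$-net. Every
ball is created with estimate $Q(B)=H$ and counters $n(B)=\tilde n(B)=0$. Set
\[
\Nsplit(B)=4\Nmin(B)=\Big(\frac{d_{\max}}{r(B)}\Big)^2,\qquad
\alpha_t=\frac{H+1}{H+t}.
\]
The \emph{domain} $\dom(B)$ is the part of $B$ that lies in no smaller active
ball of the same stage. An active ball is \emph{relevant} to $x$ if its domain
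contains some pair $(x,a)$. Let $Q_h^k$ denote the estimates of stage $h$ at
the start of episode $k$. Let $V_{H+1}^k=0$ and, with the domains at that
time,
\[
V_h^k(x)=\min\Big\{H,\ \max_{B\text{ relevant to }x}Q_h^k(B)\Big\}.
\]
At step $(h,k)$ the algorithm does the following.
\begin{enumerate}
\item \emph{Play} a ball $B$ with the largest estimate among those relevant to
$x_h^k$. That is, take an action with $y_h^k\in\dom(B)$ and increment
$\tilde n(B)$.
\item If $\tilde n(B)=\Nsplit(B)$, \emph{split} $B$: cover $\dom(B)$ by a net
of buffering balls of radius $r(B)/2$, called its \emph{children}.
\item If $\tilde n(B)>\Nsplit(B)$ and $H+1$ divides $\tilde n(B)$, let $B'$ be
a child containing $y_h^k$. We call this play a \emph{feed} of $B'$. Otherwise
let $B'=B$.
\item Observe $r_h^k$ and $x_{h+1}^k$. \emph{Update} $B'$: increment $n(B')$,
call its new value $t$, and set
\[
Q(B')\gets(1-\alpha_t)Q(B')+\alpha_t\big(r_h^k+V_{h+1}^k(x_{h+1}^k)+b/\sqrt t\big).
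\]
\item If $B'$ is buffering and $t=\Nmin(B')$, make it active and set
$\tilde n(B')=t$.
\end{enumerate}
Every point lies in the domain of a smallest active ball containing it, so the
domains of the active balls cover the space. Domains only shrink, so the child
in item 3 exists. That child is buffering, because it meets $\dom(B)$.

\paragraph{The choice of nets.}
The nets in item 2 are chosen so that a ball has at most $\Lambda$ children,
and so that within a stage the centers of the balls of each radius $r$ form an
$r$-packing. \citet{ck} center the children on an $r(B)/2$-net of $\dom(B)$
and state the packing property as an invariant. Our proof covers every such
implementation, with $\Lambda=\Lambda_0$.

The invariant is not automatic, because two overlapping balls may both split
before any of their children is active. It can be enforced in every space by
letting parents share children. To split a ball $B$ of radius $r$, repeatedly
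open a ball of radius $r/2$ at a point of $\dom(B)$ that lies in no existing
ball of that radius. When no such point remains, take as children all balls of
radius $r/2$ that meet $\dom(B)$. The centers form a packing by construction.
Those of the children lie within distance $2r$ of the center of $B$, so
\eqref{eq:doubling} shows that $\Lambda=\Lambda_0^2$ always suffices.

\section{Proof sketch}

The complete proof is in Appendix~\ref{app:proof}. Here we take $d_{\max}=1$
and describe its two main steps.

The regret equals the total gap $G$ up to a martingale. To bound $G$, we split
the error of the chosen action as
\[
V_h^k(x_h^k)-Q_h^\star(y_h^k)=(V_h^k-V_h^\star)(x_h^k)+\gap_h(y_h^k).
\]
The update rule passes only the first term back to stage $h-1$. Write $E_h$
and $G_h$ for the sums of the two terms over episodes. The standard recursion
then reads
\[
E_h+G_h\le e^{3/H}E_{h+1}+O(b)\sum_{B\text{ of stage }h}\sqrt{m(B)}.
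\]
The terms $E_h$ telescope and the gaps of all stages stay on the left. This is
\eqref{eq:intro}.

The rest is counting. A new ball of radius $r$ needs $1/(4r^2)$ feeds to
become active, and each feed takes $H+1$ plays of a parent. Let $T(B)$ consist
of these plays and the plays of $B$ itself. Since $|T(B)|\ge H/(4r^2)$,
\[
b\sqrt{m(B)}\le b\sqrt{|T(B)|}\le\frac{2br}{\sqrt H}\,|T(B)|.
\]
So the ball costs $\tilde O(Hr)$ for each step in $T(B)$. If all gaps in
$T(B)$ exceed a suitable multiple of this amount, they pay for the ball.
Otherwise the ball is near-optimal. This is why the threshold in
$\Pcal_{h,r}$ is of order $Hr$ even though $b$ is of order $H^{3/2}$.

\paragraph{Remarks on Assumption~\ref{as:lip}.}
We use \eqref{eq:vlip} once, to pass from a played point with a small gap to
the center of a nearby ball. Without it, Theorem~\ref{thm:main} holds with
$Z_{h,r}$ multiplied by $\Lambda^4$, as we show at the end of
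Appendix~\ref{app:proof}. In particular, Corollary~\ref{cor:dim} needs only
\eqref{eq:qlip}.

\section{Discussion}

The zooming bound follows from a worst-case Q-learning estimate and a
deterministic count. The estimate never mentions the near-optimal set, and the
count never mentions the dynamics. Buffering was introduced to avoid reusing
samples, but it also supplies the plays that pay for suboptimal balls.
Proposition~\ref{prop:lower} concerns only the present splitting thresholds,
which do not grow with $\iota$. It does not rule out a smaller logarithmic
factor for an algorithm that splits later.

\appendix
\section{Proof of the main theorem}\label{app:proof}

Replacing $\Dcal$ by $\Dcal/d_{\max}$ and $L$ by $Ld_{\max}$, we may assume
$d_{\max}=1$. All gaps are then at most $L$, by \eqref{eq:qlip}. Radii have
the form $2^{-i}/H$, so the thresholds that the algorithm uses are integers.
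The first three lemmas are the standard facts about the counters, the learning
rate, and optimism.

\begin{lemma}[Counters]\label{lem:count}
Let $B$ be a ball of radius $r$.
(a) It is played at most $M/r^2$ times and updated at most $M/r^2$ times.
(b) In the sequence of plays of $B$, every feed occurs with $n(B)\ge H^2$ and
directly follows $H$ plays that are not feeds.
\end{lemma}

\begin{proof}
The ball splits when $n(B)=\tilde n(B)=1/r^2$. If it is played
$(H+1)\Lambda/r^2$ more times, it makes $\Lambda/r^2$ feeds. Each child is
active after $1/r^2$ feeds and receives no more, so by then all children are
active and $\dom(B)$ is empty. Hence $\tilde n(B)\le M/r^2$. This proves (a),
since $n(B)\le\Nmin(B)$ while $B$ is buffering and $n(B)\le\tilde n(B)$
afterwards. For (b), the split takes at least $H^2$ plays, none of which is a
feed, and later feeds are $H+1$ plays apart.
\end{proof}

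For a sequence $w_1,w_2,\dots$ define $\bar w_0=0$ and
\[
\bar w_t=(1-\alpha_t)\bar w_{t-1}+\alpha_tw_t=\sum_{i=1}^t\alpha_t^iw_i,
\qquad\text{where }\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j).
\]

\begin{lemma}[Learning rate]\label{lem:lr}
(a) For $t\ge1$,
\[
\sum_{i=1}^t\alpha_t^i=1,\qquad\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t,\qquad
\frac1{\sqrt t}\le\sum_{i=1}^t\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t}.
\]
(b) Let $R$ be a set of integers that are at least $H^2$ and pairwise at least
$H$ apart. If all $w_t\ge0$, then
$\sum_t\bar w_t+\sum_{t\in R}\bar w_t\le e^{3/H}\sum_tw_t$.
\end{lemma}

\begin{proof}
(a) The weights sum to one because $\alpha_1=1$. They increase with $i$
because $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i$. So their squares sum to at most
$\alpha_t^t=\alpha_t\le2H/t$. For the same reason, the weighted mean of the
decreasing sequence $1/\sqrt i$ lies between its last term and its ordinary
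mean, which is at most $2/\sqrt t$.

(b) The recursion can be written as
$H\bar w_t+t\bar w_t-(t-1)\bar w_{t-1}=(H+1)w_t$. Summing gives
$\sum_t\bar w_t\le(1+1/H)\sum_tw_t$. From $t=H^2$ onward $\alpha_t\le1/H$, so
for $t\in R$ we have $\bar w_{t+j}\ge(1-j/H)\bar w_t$, and therefore
$\bar w_t\le\frac2H\sum_{j=0}^{H-1}\bar w_{t+j}$. These windows are disjoint,
so $\sum_{t\in R}\bar w_t\le\frac2H\sum_t\bar w_t$. Finally,
$(1+1/H)(1+2/H)\le e^{3/H}$.
\end{proof}

Define the gap, the overestimate, and the noise at step $(h,k)$ by
\[
g_h^k=\gap_h(y_h^k),\qquad
\epsilon_h^k=(V_h^k-V_h^\star)(x_h^k),\qquad
\xi_h^k=r_h^k+V_{h+1}^\star(x_{h+1}^k)-Q_h^\star(y_h^k).
\]
Let $G=\sum_{h,k}g_h^k$. Telescoping $V_h^\star(x_h^k)$ within each episode
gives
\begin{equation}\label{eq:regret}
\reg(K)=G-\sum_{h,k}\xi_h^k.
\end{equation}
For a ball $B$ of stage $h$ that is updated in episodes $k_1<k_2<\cdots$, put
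$u_t(B)=\sum_{i=1}^t\alpha_t^i\epsilon_{h+1}^{k_i}$.

We use the Azuma--Hoeffding inequality in the following form
\citep[Lemma~A.7]{cbl}. If each martingale difference $X_i$ lies in a
predictable interval of fixed length $c_i$, then
$\Pr(|\sum_iX_i|>v)\le2\exp(-2v^2/\sum_ic_i^2)$.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-\delta$, all of the following hold.
First, $\reg(K)\le G+\sqrt{H^3K\log(2/\delta)}$. Second, every
$\epsilon_h^k\ge0$. Third, whenever a ball $B$ of stage $h$ has had $t$
updates before episode $k$, and $y\in B$,
\begin{equation}\label{eq:sandwich}
u_t(B)\le Q_h^k(B)-Q_h^\star(y)\le u_t(B)+\frac{3b}{\sqrt{\max(t,1)}}.
\end{equation}
\end{lemma}

\begin{proof}
Given the history before $x_{h+1}^k$ is drawn, $\xi_h^k$ has mean zero and
lies in an interval of length $H$. By \eqref{eq:regret}, the first claim fails
with probability at most $\delta/2$.

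Fix $h\in[H]$ and $j,t\in[K]$, and consider the $j$-th ball of stage $h$ in
order of first update. The ball to be updated is chosen before the transition
is drawn. Hence the variables $\xi_h^{k_i}$, set to zero if there is no $i$-th
update, are martingale differences. By Lemma~\ref{lem:lr}(a),
\[
\Big|\sum_{i=1}^t\alpha_t^i\xi_h^{k_i}\Big|\le2\sqrt{H^3\iota/t}
\]
except with probability $2e^{-4\iota}$. Since $2HK^2e^{-4\iota}\le\delta/2$,
we may assume this for all $h,j,t$.

For $t=0$, \eqref{eq:sandwich} holds because $Q_h^k(B)=H\le b$. For $t\ge1$,
the update rule gives
\[
Q_h^k(B)-Q_h^\star(y)=u_t(B)+b\sum_{i=1}^t\frac{\alpha_t^i}{\sqrt i}
+\sum_{i=1}^t\alpha_t^i\Big(\xi_h^{k_i}+Q_h^\star(y_h^{k_i})-Q_h^\star(y)\Big).
\]
Each $y_h^{k_i}$ lies in $B$, so Lemma~\ref{lem:count}(a) gives
$|Q_h^\star(y_h^{k_i})-Q_h^\star(y)|\le2Lr(B)\le2L\sqrt{M/t}$. The last sum
therefore has absolute value at most $b/\sqrt t$. The middle term lies in
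$[b/\sqrt t,2b/\sqrt t]$, and \eqref{eq:sandwich} follows.

The second claim follows by backward induction from $\epsilon_{H+1}^k=0$. If
all $\epsilon_{h+1}^k\ge0$, then \eqref{eq:sandwich} gives
$Q_h^k(B)\ge Q_h^\star$ on $B$. The domains cover the space and
$V_h^\star\le H$, so $V_h^k\ge V_h^\star$.
\end{proof}

From now on we work on this event, and the argument is deterministic. Recall
that $m(B)$ is the total number of plays of $B$.

\begin{lemma}[Total gap]\label{lem:gap}
With $A=221b$, we have $G\le A\sum_B\sqrt{m(B)}$, where the sum is over the
balls of all stages.
\end{lemma}

\begin{proof}
Suppose step $(h,k)$ is the $j$-th play of $B$, and $B$ has had $t$ updates
before it. At most half of the earlier plays were feeds, so
$\max(t,1)\ge j/3$. By the selection rule and \eqref{eq:sandwich},
\[
\epsilon_h^k+g_h^k=V_h^k(x_h^k)-Q_h^\star(y_h^k)
\le Q_h^k(B)-Q_h^\star(y_h^k)\le u_t(B)+3b\sqrt{3/j}.
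\]
We sum this over the plays of $B$. The plays that are not feeds have distinct
values of $t$. By Lemma~\ref{lem:count}(b), the values of $t$ at the feeds are
at least $H^2$ and at least $H$ apart. Apply Lemma~\ref{lem:lr}(b) to
$w_i=\epsilon_{h+1}^{k_i}$, padded with zeros. It shows that the sum is at
most $e^{3/H}\sum_i\epsilon_{h+1}^{k_i}+11b\sqrt{m(B)}$.

Each episode updates exactly one ball of stage $h$. With
$E_h=\sum_k\epsilon_h^k$, summing over these balls gives
\[
E_h+\sum_kg_h^k\le e^{3/H}E_{h+1}+11b\sum_{B\text{ of stage }h}\sqrt{m(B)}.
\]
Multiply by $e^{3(h-1)/H}\in[1,e^3]$ and sum over $h$. The lemma follows from
$E_1\ge0$, $E_{H+1}=0$, and $11e^3<221$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r_0$. We may assume $2r_0\le1/H$, since otherwise
$b\sqrt HKr_0\ge HK\ge\reg(K)$. Put $\lambda=8A/\sqrt{H+1}$. Since
$b\le\frac52(H+1)^{3/2}(\sqrt\iota+L\sqrt\Lambda)$, we have
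$\lambda\le\kappa(H+1)$. We consider only balls that are played at least once.

\medskip\noindent\textbf{Charging.}
A \emph{block} is a feed together with the $H$ preceding plays of the same
parent. Blocks are disjoint by Lemma~\ref{lem:count}(b). Let $T(B)$ be the set
of steps that are plays of $B$ or belong to a block that feeds $B$. Each step
lies in at most two of the sets $T(B)$. A non-initial ball received
$\Nmin(B)$ feeds before its first play, so $|T(B)|\ge(H+1)/(4r(B)^2)$. For
such a ball,
\begin{equation}\label{eq:charge}
A\sqrt{m(B)}\le A\sqrt{|T(B)|}\le\frac14\sum_{(h,k)\in T(B)}\lambda\,r(B).
\end{equation}

Call $B$ \emph{essential} if $r(B)\ge2r_0$ and some step in $T(B)$ has
$g_h^k\le\kappa(H+1)r(B)$. Initial balls are essential, since their radius is
$1/H$ and all gaps are at most $L\le\kappa$. If $B$ is not essential, then
\eqref{eq:charge} applies and $\lambda r(B)\le g_h^k+2\lambda r_0$ at every
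step in $T(B)$. So these balls contribute at most $G/2+\lambda HKr_0$ to the
bound in Lemma~\ref{lem:gap}. We move $G/2$ to the left and apply
Lemma~\ref{lem:count}(a) to the essential balls:
\begin{equation}\label{eq:essential}
G\le2A\sqrt M\sum_{B\text{ essential}}\frac1{r(B)}+2\lambda HKr_0.
\end{equation}

\medskip\noindent\textbf{Packing.}
Let $B$ be an essential ball of stage $h$ and radius $r$, and let $s$ be the
power of two in $(r/2,r]$. Then $r_0\le s\le1$, and different radii give
different values of $s$. A point played at a step in $T(B)$ lies in $B$ or in
a ball of radius $2r$ that meets $B$. It is therefore within $5r$ of the
center of $B$. By Assumption~\ref{as:lip}, $\gap_h$ is $2L$-Lipschitz, so the
gap at the center is at most
\[
\kappa(H+1)r+10Lr\le\big(2(H+1)+2L\big)\kappa s.
\]
Thus the centers of the essential balls of this stage and radius form an
$s$-packing of $\Pcal_{h,\kappa s}$. They contribute at most
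$\pack_s(\Pcal_{h,\kappa s})/s$ to the sum in \eqref{eq:essential}. Since
$2A\sqrt M\le4000b\sqrt{H\Lambda}$ and $2\lambda\le4000b/\sqrt H$, part (i)
follows from the first claim of Lemma~\ref{lem:opt}.

For part (ii), put $s'=\min(1,\kappa s)$, which is a power of two in
$[r_0,1]$. We have $\Pcal_{h,\kappa s}=\Pcal_{h,s'}$, because $\Pcal_{h,1}$ is
the whole space. Applying \eqref{eq:doubling} at most $\log_2\kappa$ times
gives
\[
\pack_s(\Pcal_{h,\kappa s})\le\kappa^{\log_2\Lambda}\,\pack_{s'}(\Pcal_{h,s'}).
\]
The scales $s$ that lead to a given $s'$ are all at least $s'/\kappa$, so
their reciprocals sum to at most $2\kappa/s'$. Hence (i) implies (ii).
\end{proof}

\paragraph{Without \eqref{eq:vlip}.}
The played point that makes $B$ essential lies in $\Pcal_{h,\kappa s}$. So the
center of $B$ is within $5r+s<16s$ of a point of a fixed $s$-net of that set.
By \eqref{eq:doubling}, an $s$-packing of a ball of radius $16s$ has at most
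$\Lambda^4$ points. There are thus at most
$\Lambda^4\pack_s(\Pcal_{h,\kappa s})$ essential balls of stage $h$ and radius
$r$, and the rest of the proof is unchanged.

\section{The logarithmic factor}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take one state, $q=2^d$, and $\Acal=\{\star\}\cup[q]^{\mathbb N}$. Two
sequences whose longest common prefix has length $\ell$ are at distance
$2^{-\ell}$, and $\star$ is at distance $1$ from every sequence. Then
$\Lambda_0=q+1$. A ball of radius $r=2^{-i}$ is either $\{\star\}$ or a
cylinder given by a prefix of length $i+1$. Such a cylinder has uniform
measure at most $r^d$. Every net gives a partition, so the conditions on nets
in Section~\ref{sec:alg} hold automatically.

Let $g=K^{-1/(d+3)}$. Give reward $1/2$ to $\star$ and $1/2-g$ to every
sequence. Below, constants depend on $d$, and $b=\Theta(\sqrt{\log K})$. We
have $\Pcal_{1,r}=\{\star\}$ for $r<g/6$, and $\pack_r(\Acal)=O(r^{-d})$.
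Taking $r_0=K^{-1/2}$ shows that the right side of \eqref{eq:original},
without hidden factors, is $O(g^{-d-1}+\sqrt K)=O(g^{-d-1})$. It remains to
show that $\reg(K)=\Omega(b^{d+2}g^{-d-1})$.

If $\star$ is chosen at most $K/2$ times, the regret is at least
$gK/2=g^{-d-2}/2$, which is enough. Suppose it is chosen more often, and put
$t_0=4b^2/g^2$. There is at most one ball $\{\star\}$ of each radius $2^{-i}$,
and it can be played with fewer than $t_0$ updates only if $4^i<4t_0$. By
Lemma~\ref{lem:count}(a), there are $O(t_0)=o(K)$ such plays. So in some
episode a ball $\{\star\}$ is played after at least $t_0$ updates.

By Lemma~\ref{lem:lr}(a), the estimate of a ball with $t\ge1$ updates exceeds
its reward by an amount in $[b/\sqrt t,2b/\sqrt t]$. A ball with no updates
has estimate $1$. In the episode just found, the played ball has estimate at
most $1/2+g<1$, and hence so does every relevant cylinder. Each of these
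cylinders therefore has at least $b^2/(4g^2)$ updates. By
Lemma~\ref{lem:count}(a), its radius is at most $2g\sqrt M/b$. The relevant
cylinders cover $[q]^{\mathbb N}$, so there are at least $(b/(2g\sqrt M))^d$
of them. Their updates occur in distinct episodes, each with regret $g$. Thus
\[
\reg(K)\ge g\cdot\frac{b^2}{4g^2}\cdot\Big(\frac b{2g\sqrt M}\Big)^d
=\Omega\big(b^{d+2}g^{-d-1}\big).\qedhere
\]
\end{proof}

\end{document}
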